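# Easy Data for Convolutive Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, György and Szepesvári bounded the error of independent component analysis (ICA) by the empirical distance of the data from an instantaneous mixture of independent sources in Gaussian noise. We extend their theorem to convolutive mixtures, where every sensor records delayed copies of every source. We assume that the square mixing filter has finite length and is invertible at every frequency, and that the sources satisfy a lagged version of the kurtosis condition. Given a long enough window of lags, a deterministic polynomial-time algorithm recovers the mixing directions at all frequencies, under one ordering of the sources. Up to a numerical tolerance, its error is linear in the fourth-order misfit of the data on that window, with a polynomial constant. The data need not be random, the sources need not be independent over time, and the filter need not be minimum phase.

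## 1 Introduction

ICA looks for $d$ independent signals $s$ behind $d$ recorded signals $x$, usually under the model $x(t)=As(t)+\varepsilon(t)$. The standard illustration is a room with several speakers and microphones. A room does not mix sound in this way, however, because each microphone hears each speaker with delays and echoes. As a small example, take two sawtooth waves with long coprime periods, recorded as
$$x_1(t)=s_1(t)+2s_2(t-1),\qquad x_2(t)=s_1(t-3)+s_2(t).$$
Nothing here is random, each source is determined by its past, and the mixing has no stable causal inverse. Is such data still easy? Can the mixing be learned in polynomial time?

For mixtures without delays, Huang, György and Szepesvári (henceforth HGS) gave a way to answer such questions. Their Theorem 2.1 bounds the reconstruction error by a polynomial constant times an empirical measure of how badly the data violate the ICA assumptions.

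Two natural attempts to apply that theorem to delays fail. If the longest delay is $\ell$, a stack of $m$ consecutive observations has $dm$ coordinates but involves $d(m+\ell)$ source values, and these values are dependent. A short-time Fourier transform gives one ICA problem per frequency, but only up to a bias caused by the finite window. It also returns the sources in a different order at each frequency.

We prove a bound of the HGS form for convolutive mixtures. It has no window bias and uses one ordering at all frequencies. Under the conditions stated in Section 2, it gives error $O(T^{-1/2})$ for random sources with memory in unknown coloured Gaussian noise, and error $O(1/T)$ for sawtooth waves. We know of no earlier guarantee with polynomial time and polynomial error for square convolutive mixtures of general temporally dependent sources. Without delays, we recover the HGS bound with no failure probability. A second theorem treats filters that are invertible only on a band of frequencies.

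### 1.1 Notation

Throughout, $d\ge2$ and $\mathbb T$ is the complex unit circle. A *filter* is a Laurent polynomial $F(z)=\sum_kF_kz^k$ with real scalar, vector or matrix coefficients. It acts on signals by $(F*x)(t)=\sum_kF_kx(t-k)$. We write $F\in\mathcal F_m$ if all its exponents lie in $[-m,m]$. A *monomial row* is a filter $z^ke_a^\top$, where $e_a$ is a coordinate vector.

The Euclidean norm of all coefficients of $F$ is $\|F\|$, and $\|F\|_\infty=\max_{\zeta\in\mathbb T}\|F(\zeta)\|_2$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The empirical distribution of a signal $u$ over $[T]=\{1,\dots,T\}$ is $\nu^{(u)}$. We write $\mathrm{Poly}(\cdot)$ for a fixed polynomial in its arguments.

## 2 Main Results

Let
$$x(t)=\sum_{k=0}^{\ell}A_ks(t-k)+\varepsilon(t),\qquad A(z)=\sum_{k=0}^\ell A_kz^k,\tag{1}$$
with $A_k\in\mathbb R^{d\times d}$. The algorithm receives an integer $n\ge\ell$, called the *window*, and observes $x(t)$ for $1-5n\le t\le T+5n$. Let $a_i(z)$ be the $i$th column of $A(z)$, and put
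$$\sigma_{\max}=\|A\|_\infty,\qquad \sigma_{\min}=\min_{\zeta\in\mathbb T}\sigma_{\min}(A(\zeta)),\qquad \gamma=\sigma_{\max}/\sigma_{\min}.$$

A scalar filter can be moved from a column of $A$ into the corresponding source. We therefore allow a different scale at each frequency, but only one permutation:
$$d(\hat A,A)=\min_\pi\ \sup_{\zeta\in\mathbb T}\ \max_i\ \min_{b\in\mathbb C}\|b\,\hat a_{\pi(i)}(\zeta)-a_i(\zeta)\|_2 .$$
For constant real matrices this is the error measure of HGS. We also estimate the projectors
$$P_i(\zeta)=A(\zeta)e_ie_i^\top A(\zeta)^{-1}.$$
They have no scale ambiguity, and $P_i$ extracts the contribution of source $i$ from the noiseless mixture.

We now define the niceness of the data. For row filters $u_1,\dots,u_4\in\mathcal F_{5n}$, let $K(u_1,\dots,u_4)$ be the joint fourth cumulant of the four numbers $(u_j*x)(t)$, with $t$ uniform on $[T]$.

A *reference model* is a product $\mu=\mu_1\otimes\dots\otimes\mu_d$. Here $\mu_i$ is any distribution, with finite fourth moments, of a vector $(Y_k)_{|k|\le6n}$ that stands for $(s_i(t-k))_{|k|\le6n}$. For scalar filters $h_j\in\mathcal F_{6n}$, let $C_i(h_1,\dots,h_4)$ be the joint cumulant under $\mu_i$ of the four sums $\sum_kh_{j,k}Y_k$. If the sources followed $\mu$ and the noise were independent and Gaussian, $K$ would equal
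$$K_0(u_1,\dots,u_4)=\sum_{i=1}^dC_i(u_1a_i,\dots,u_4a_i).$$

We use three quantities:

- The *misfit* $\Delta$ is the maximum of $|K-K_0|$ over monomial rows in $\mathcal F_{5n}$.
- The *size* $\Lambda$ is the largest fourth moment of a coordinate under $\mu$.
- The *lagged kurtosis* is
$$\kappa=\min_i\ \min_{\substack{h\in\mathcal F_{2n}\\ \max_k|h_k|=1}}\ \max_{|k_2|,|k_3|,|k_4|\le3n}\big|C_i(h,z^{k_2},z^{k_3},z^{k_4})\big| .$$

If $n=0$, or if the sources are i.i.d. over time, $\kappa$ is the usual minimum absolute excess kurtosis. Finally, let $\Gamma$ be any number with
$$\Gamma\ge\max\{2,\,d,\,n,\,\sigma_{\max},\,1/\sigma_{\min},\,\Lambda,\,1/\kappa\}.$$

**Theorem 2.1.** *There are absolute constants $c,C$ and a deterministic algorithm, whose only inputs are $x$, $n$ and a tolerance $\xi\in(0,1)$, with the following guarantee. Let $A$ and $\mu$ have $\sigma_{\min}>0$ and $\kappa>0$. Suppose that either $n=\ell=0$, or*
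$$\sqrt n\ \ge\ c\,d(\ell+1)\gamma^2\ln\Gamma.\tag{2}$$
*Then the output satisfies*
$$d(\hat A,A)\le\min\big(\Gamma^C(\Delta+\xi),\ \sigma_{\max}\big).$$
*If $\Delta+\xi\le\Gamma^{-c}$, the algorithm also returns rational matrix functions with $\|\hat P_{\pi(i)}-P_i\|_\infty\le\Gamma^C(\Delta+\xi)$ for all $i$ and one permutation $\pi$. Its cost is*
$$O\big(d^3(n+1)^3T\big)+\mathrm{Poly}\big(d,n,\log(1/\xi)\big).$$

We count arithmetic operations and treat eigenvalue and singular value computations as exact operations of polynomial cost. The algorithm does not know $\mu$, so the bound holds for the best reference model that satisfies the hypotheses. When the quantities defining $\Gamma$ are polynomial in $n$, a window of order $d^2(\ell+1)^2\gamma^4$, up to logarithms, satisfies (2).

To compare with HGS, let $\bar s(t)=(s(t-k))_{|k|\le6n}$. Define $\bar y$ and $\bar\varepsilon$ in the same way from $y=A*s$ and $\varepsilon$, with $|k|\le5n$. Let $D_4$ be the largest difference between corresponding moments of order at most four. Writing $m$ for the moments of $\nu^{(\bar\varepsilon)}$, put
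$$E=D_4(\nu^{(\bar s)},\mu)+\inf_{\mu',\mu''}D_4(\nu^{(\bar y,\bar\varepsilon)},\mu'\otimes\mu'')+\max_i|m_i|+\max_{ijkl}|m_{ijkl}-m_{ij}m_{kl}-m_{ik}m_{jl}-m_{il}m_{jk}| .$$

**Proposition 2.2.** *If $E\le1$ and $L$ bounds the absolute values of the second and third moments of $\nu^{(\bar\varepsilon)}$, then $\Delta\le\mathrm{Poly}(\Gamma,L)\,E$.*

For $n=0$, the quantity $E$ is at most the sum of the five niceness terms of HGS. The case $n=\ell=0$ therefore gives their bound, with the same leading cost $O(d^3T)$, no failure probability $\delta$, and no factor $\mathrm{Poly}(1/\delta)$. In return, our statement has the tolerance $\xi$, an additive polynomial cost, and an explicit dependence on $\Lambda$.

**Corollary 2.3.** *Take $\xi=1/T$. In each case below, assume $\sigma_{\min}>0$, $\kappa>0$ and (2) for the stated $\mu$.*

*(a) Let the sources be independent stationary processes with window law $\mu$. Let the noise be an independent stationary Gaussian process. Suppose every empirical moment of $(\bar s,\bar\varepsilon)$ of order at most four has variance at most $B/T$. Then, with probability at least $1-\delta$,*
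$$d(\hat A,A)\le \mathrm{Poly}\big(\Gamma,B,\mathbb E\|\varepsilon(0)\|_2^2\big)\big/\sqrt{\delta T}.$$

*(b) Let $\varepsilon=0$ and $s_i(t)=(t\bmod p_i)/p_i$, with pairwise coprime periods $8n+12\le p_i\le p$. Let $\mu_i$ be the window law over one period. Then $\kappa\ge1/(64p)$ holds automatically, and $d(\hat A,A)\le\mathrm{Poly}(\Gamma,p)/T$.*

Ordinary kurtosis cannot replace $\kappa$. The source $s_1(t)=\cos(ft)$ has nonzero kurtosis for generic $f$, yet adding any vector multiple of $1-2z\cos f+z^2$ to $a_1$ leaves the data unchanged. The linear dependence on $\Delta$ cannot be improved either. Data that fit $(A,\mu)$ exactly also fit a nearby $(A',\mu)$ with misfit $O(\|A-A'\|)$.

Some filters are singular at certain frequencies. For example, pure delays with equal gains are singular at $\zeta=1$. We can still work on a band, at the price of a small bias.

**Theorem 2.4.** *Let $J\subseteq J^+\subseteq\mathbb T$, where $J$ is a closed arc given to the algorithm. Redefine $\sigma_{\min}$ as an infimum over $J^+$, and redefine $\kappa$ with the normalization $\max_J|h|=1$. Assume that both are positive and that (2) holds. Suppose the reference sources are confined to $J^+$ up to $\beta\ge0$, in the sense that*
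$$|C_i(h,z^{k_2},z^{k_3},z^{k_4})|\le\Gamma\Big(\sup_{J^+}|h|+\beta\|h\|_\infty\Big)\tag{3}$$
*for all $i$, $h\in\mathcal F_{6n}$ and $|k_j|\le6n$. If $\Delta+\beta\le\Gamma^{-c}$, then for any $\zeta\in J$ one can compute, deterministically and in polynomial time, matrices with*
$$\|\hat P_{\pi(i)}(\zeta)-P_i(\zeta)\|_2\le\Gamma^C\big(\Delta+\beta+e^{-2\sqrt n}\big).$$
*The permutation $\pi$ does not depend on $\zeta$.*

Band-pass filtering the data filters the sources and leaves $A$ unchanged, which is how (3) is arranged. Appendix A.5 gives an example.

## 3 A Convolutive ICA Algorithm

The starting point is a linear identity. Since $P_ia_j$ equals $a_i$ when $j=i$ and vanishes otherwise, we have, formally,
$$K_0(u_1P_i,u_2,u_3,u_4)=K_0(u_1,u_2P_i,u_3,u_4).$$
This holds whatever the temporal structure of the sources. For a matrix filter $M\in\mathcal F_n$, let $\mathcal R(M)$ be the vector with entries
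$$K(u_1M,u_2,u_3,u_4)-K(u_1,u_2M,u_3,u_4),$$
where $u_1,\dots,u_4$ range over the monomial rows in $\mathcal F_{4n}$. Let $M_1,M_2,\dots$ be orthonormal right singular vectors of the linear map $\mathcal R$, with singular values $\theta_1\le\theta_2\le\cdots$.

We will show that when $\theta_k$ is small, $A(\zeta)$ nearly diagonalizes $M_k(\zeta)$ at every frequency. The following procedure extracts the projectors at one frequency.

**Split$(\zeta,k,g)$.**

1. For each $l\le k$, draw closed discs of radius $g$ around the eigenvalues of $M_l(\zeta)$. For each connected component of their union, record the spectral projector of $M_l(\zeta)$ for the eigenvalues in that component.
2. Start with the list $\{I\}$. If a list member $R$ and a recorded projector $R'$ are such that both $RR'$ and $R(I-R')$ have trace with real part above $1/2$, replace $R$ by these two matrices. Repeat.
3. Succeed when the list has $d$ members. Fail if no replacement is possible before that.

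Neighbouring frequencies are then matched by continuity. The result still has a window bias, because $P_i$ is generally not a finite filter. However, a scalar multiple of $P_i$ is a finite filter, and it cancels all other sources exactly. We remove the bias by searching for filters with this cancellation property. Given current estimates $Q_1,\dots,Q_d$, define the convex function
$$\Phi_j(Q)=\max\big|K(e_a^\top Q,\ u_2Q_i,\ u_3Q_i,\ u_4Q_i)\big|,$$
where the maximum is over $i\ne j$, $a\in[d]$ and monomial rows $u_2,u_3,u_4\in\mathcal F_{4n}$.

**Algorithm 1** Convolutive ICA

*Input:* $x,n,\xi$. *Output:* $\hat P_1,\dots,\hat P_d$ and $\hat A$.

1. Compute $K$ and the singular value decomposition of $\mathcal R$.
2. If $n=0$, try Split$(1,d,g)$ for $g=1,\frac12,\frac14,\dots$ while $g\ge\xi$. Let the $\hat P_i$ be the real parts of the first successful output, and go to step 8.
3. At each $\zeta_r=\exp(2\pi\mathrm ir/n^2)$, $0\le r<n^2$, run Split$(\zeta_r,k,n^{-2})$ with the least $k$ that succeeds. Call the outputs $\tilde P_i(\zeta_r)$. Let $\theta$ be the largest $\theta_k$ used.
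4. For $r=1,2,\dots$, label the outputs at $\zeta_r$ so that $\operatorname{Re}\operatorname{tr}\big(\tilde P_i(\zeta_{r-1})\tilde P_i(\zeta_r)\big)>1/2$ for all $i$.
5. Let $Q_i^0\in\mathcal F_n$ have $k$th coefficient $\operatorname{Re}\,n^{-2}\sum_r\zeta_r^{-k}\tilde P_i(\zeta_r)$. Let $\mathcal B_i\subset\mathcal F_n$ be the Euclidean ball around $Q_i^0$ of radius $\varrho=\sqrt\theta+e^{-\sqrt n}$.
6. Start from $Q_i=Q_i^0$. For $\lceil\log_2(1/\xi)\rceil$ rounds, simultaneously replace each $Q_j$ by a point of $\mathcal B_j$ that minimizes $\Phi_j$ on $\mathcal B_j$ to within $\xi\max_{\mathcal B_j}\Phi_j$.
7. Set $\hat P_j=(Q_1+\dots+Q_d)^{-1}Q_j$.
8. Let $\hat a_j(\zeta)$ be a longest column of $\hat P_j(\zeta)$. Wherever an earlier step fails or is undefined, set $\hat A(\zeta)=I$.

The analysis is in Appendix A.

### 3.1 Related Works

The data-dependent form of our bound comes from HGS and from Huang et al. [2015]. Other work on instantaneous mixtures treats unknown Gaussian noise [Voss et al., 2015], outliers [Kothari and Steurer, 2017] and stability under violations of independence [Schell, 2023]. Auddy and Yuan [2023] obtain the optimal dependence on dimension for noiseless i.i.d. data. In that setting their bounds are much sharper than ours, whose exponents we have not optimized.

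Convolutive separation has a long history in signal processing. Yellin and Weinstein [1994] gave separation criteria based on higher-order spectra. Tugnait [1997] analysed kurtosis maximization for linear processes. Simon et al. [2001] extended the contrast approach to sources with more general temporal dependence, and their setting is the closest to ours. To our knowledge, these works establish identifiability or properties of the contrast, and give no polynomial bounds on time and finite-sample error. Stacking observations works when there are more sensors than sources [Szabó et al., 2007]. Finite-sample guarantees are known for a single circular filter with sparse i.i.d. inputs [Qu et al., 2019].

Several of our ingredients have earlier forms:

- The identity behind $\mathcal R$ defines the centre of a higher-degree form [Harrison, 1975]. Maehara and Murota [2011] use approximate solutions of a related system for block diagonalization.
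- Describing components by projectors follows Cardoso [1998].
- Matching frequencies by continuity is used by Pham et al. [2003].
- The cubic suppression of interference in step 6 is the mechanism of the super-exponential method [Shalvi and Weinstein, 1993] and of FastICA with the kurtosis contrast [Hyvärinen, 1999].

Our contribution is a quantitative analysis of the centre over finite filters, which gives a global initialization. We combine it with an exact polynomial separator of controlled length and norm, which lets the refinement remove the window bias.

## A Proofs

We write $a\lesssim b$ if $a\le\Gamma^{C'}b$ for an absolute constant $C'$ that does not depend on $c$. On $\mathcal F_{6n}$, the norms $\|\cdot\|$, $\|\cdot\|_\infty$ and the largest coefficient are equivalent in this sense. Multilinearity and Hölder's inequality give
$$|C_i(h_1,\dots,h_4)|\lesssim\prod_j\|h_j\|,\qquad |(K-K_0)(u_1,\dots,u_4)|\lesssim\Delta\prod_j\|u_j\|.\tag{4}$$

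The bound $d(\hat A,A)\le\sigma_{\max}$ always holds, by taking $b=0$. With $C\ge c+1$, we may therefore assume $\Delta+\xi\le\Gamma^{-c}$ in proving Theorem 2.1.

Call a quantity *negligible* if it is $\lesssim\Gamma^{-c/2}$. We choose $c$ last, large enough that the negligible quantities below meet the finitely many smallness requirements placed on them. Put $\tau=e^{-2\sqrt n}$ for $n\ge1$ and $\tau=0$ for $n=0$. By (2), $\sqrt\tau\le\Gamma^{-c}$.

### A.1 An exact polynomial separator

**Lemma A.1.** *There are a matrix filter $V\in\mathcal F_{n-\ell}$ and a scalar filter $q\in\mathcal F_n$ such that $VA=qI$, $\|V\|\lesssim1$, and $1-\tau\le q\le1$ on $\mathbb T$.*

*Proof.* For $\ell=0$, take $V=A^{-1}$ and $q=1$. Otherwise, let
$$A^*(z)=A(1/z)^\top,\qquad H=I-A^*A/\sigma_{\max}^2\in\mathcal F_\ell,\qquad N=\Big\lfloor\frac{n-\ell}{d\ell}\Big\rfloor\ge\frac n{2d\ell}.$$
On $\mathbb T$, the matrix $H$ is Hermitian with spectrum in $[0,1-\gamma^{-2}]$. Define
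$$V_0=\sigma_{\max}^{-2}\sum_{k=0}^{N-1}H^kA^*,\qquad V=\operatorname{adj}(I-H^N)\,V_0,\qquad q=\det(I-H^N).$$
Then $V_0A=I-H^N$, so $VA=qI$. Both $V$ and $q$ lie in $\mathcal F_{dN\ell}\subseteq\mathcal F_{n-\ell}$. On $\mathbb T$, condition (2) gives
$$0\le1-q\le de^{-N/\gamma^2}\le d\exp\big(-\tfrac c2\sqrt n\ln\Gamma\big)\le\tau .$$
Finally, $V=qA^{-1}$ gives $\|V\|_\infty\le1/\sigma_{\min}$. ∎

Let $v_i$ be the $i$th row of $V$, and put $P_i^\circ=a_iv_i$. Then
$$v_ia_j=q\,\delta_{ij},\qquad P_i^\circ=qP_i\in\mathcal F_n,\qquad \|P_i^\circ(\zeta)\|_F\le\gamma .\tag{5}$$
For $n\ge1$ we have $\gamma\le\sqrt n$, and we will use only the weaker bound $\|P_i^\circ(\zeta)\|_F\le\sqrt n$.

**Lemma A.2.** *Let $f\in\mathcal F_{2n}$ be a scalar filter with $\|f-1\|$ negligible. For every $i$ and every scalar $h\in\mathcal F_{2n}$,*
$$\|h\|\lesssim\max_{|k_2|,|k_3|,|k_4|\le3n}|C_i(h,z^{k_2}f,z^{k_3}f,z^{k_4}f)|.$$

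*Proof.* For $f=1$, the maximum is at least $\kappa\max_k|h_k|$. By (4), inserting $f$ changes it by $\lesssim\|f-1\|\,\|h\|$, which is at most half of that lower bound. ∎

### A.2 The linear system and the initialization

**Lemma A.3.** *(a) $\|\mathcal R(P_i^\circ)\|\lesssim\Delta+\tau$.*

*(b) For every $M\in\mathcal F_n$ and $\zeta\in\mathbb T$, the off-diagonal part of $A(\zeta)^{-1}M(\zeta)A(\zeta)$ has norm $\lesssim\|\mathcal R(M)\|+\Delta\|M\|$.*

*Proof.* (a) Replace $K$ by $K_0$, at a cost $\lesssim\Delta$. By (5), an entry of $\mathcal R(P_i^\circ)$ becomes
$$C_i(qu_1a_i,u_2a_i,u_3a_i,u_4a_i)-C_i(u_1a_i,qu_2a_i,u_3a_i,u_4a_i).$$
This vanishes if $q$ is replaced by $1$, so it is $\lesssim\tau$.

(b) Fix $i\ne j$. Take $u_1=v_j$, and $u_m=z^{k_m}v_i$ with $|k_m|\le3n$ for $m=2,3,4$. These rows lie in $\mathcal F_{4n}$ and have norm $\lesssim1$. By (5),
$$K_0(u_1M,u_2,u_3,u_4)=C_i(v_jMa_i,z^{k_2}q,z^{k_3}q,z^{k_4}q).$$
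Also $K_0(u_1,u_2M,u_3,u_4)=0$, because the first argument cancels every source except $j$ and the third cancels every source except $i$.

By multilinearity and (4), the displayed value is therefore $\lesssim\|\mathcal R(M)\|+\Delta\|M\|$ in absolute value. Since $v_jMa_i\in\mathcal F_{2n}$, Lemma A.2 gives the same bound for $\|v_jMa_i\|$. Finally, $v_jMa_i=q\,(A^{-1}MA)_{ji}$ and $q\ge1/2$ on $\mathbb T$. ∎

For fixed $\zeta$, let $\lambda_i(M)$ be the $i$th diagonal entry of $A(\zeta)^{-1}M(\zeta)A(\zeta)$. This is a linear functional of norm $\lesssim1$, and $\lambda_i(P_j^\circ)=q(\zeta)\delta_{ij}$.

**Lemma A.4.** *Suppose $\theta_k$ is negligible and $1/g\lesssim1$.*

*(a) If Split$(\zeta,k,g)$ succeeds, its outputs are, in some order, within $\lesssim\theta_k+\Delta$ of the $P_i(\zeta)$.*

*(b) It succeeds if for every $i\ne j$ some $l\le k$ has $|\lambda_i(M_l)-\lambda_j(M_l)|>2dg$.*

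*Proof.* The procedure commutes with a change of basis, so we work in the basis given by the columns of $A(\zeta)$. Returning to the original basis costs a factor $\gamma$. By Lemma A.3(b), each $M_l(\zeta)$ with $l\le k$ becomes $D+F$, where $D=\operatorname{diag}(\lambda_i(M_l))$ and $\|F\|_2\le\eta$ for some $\eta\lesssim\theta_k+\Delta$. In particular, $\eta\le g/(4d)$.

By the Bauer–Fike theorem, the spectrum of $D+tF$, for $0\le t\le1$, stays in the union of the closed $\eta$-discs around the entries of $D$. By continuity, each component of that union contains an eigenvalue of $D+F$. Every entry of $D$ is therefore within $2d\eta\le g/2$ of such an eigenvalue.

Consider the boundary of one component formed in Split. Its length is at most $2\pi dg$, and its distance from every entry of $D$ is at least $g/2$. On it, the resolvents of $D$ and $D+F$ have norms at most $2/g$ and $4/g$. Integrating the resolvent identity shows that the recorded projector is within $\eta'=8d\eta/g$ of a coordinate projector $I_S$. Here $S$ indexes the entries of $D$ in that component.

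Each list member is a product of at most $d-1$ recorded projectors or their complements. It is thus within $(1+\eta')^d-1\le2d\eta'$ of a coordinate projector, and the error in its trace is negligible. Consequently the list tracks a partition of $[d]$, and a replacement is possible exactly when a recorded set $S$ splits a block. A list of length $d$ consists of singletons, which proves (a).

Each component has diameter at most $2dg$. Under the hypothesis of (b), every pair of indices is therefore separated by a recorded set, so the procedure cannot stop early. ∎

**Lemma A.5.** *If $n=0$, step 2 gives matrices within $\lesssim\Delta$ of the $P_i$, in some order. If $n\ge1$, steps 3–5 succeed, $\theta\lesssim\Delta+\tau$, and after one relabelling*
$$\|Q_i^0-P_i^\circ\|\lesssim\theta+\Delta+\tau\qquad\text{for all }i.\tag{6}$$

*Proof.* Let $n\ge1$. Let $k_*$ count the singular values that are at most $\theta_*=\Gamma^{C_1}(\Delta+\tau)$, where $C_1$ is a large absolute constant. Let $P$ be the orthogonal projection of $P_i^\circ$ onto $\operatorname{span}(M_1,\dots,M_{k_*})$. Then
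$$\|P-P_i^\circ\|\le\|\mathcal R(P_i^\circ)\|/\theta_*.$$
By Lemma A.3(a), we can choose $C_1$ so that $|\lambda_i(P)-\lambda_j(P)|\ge1/2$ for every $j\ne i$ and every $\zeta$.

Parseval's identity gives $\|P\|\le\sqrt n$, and $k_*\le3d^2n$. By Cauchy–Schwarz, some $l\le k_*$ has
$$|\lambda_i(M_l)-\lambda_j(M_l)|\ge\frac1{2\sqrt3\,dn}>\frac{2d}{n^2}.$$
Lemma A.4(b) shows that Split succeeds with $k_*$. The least successful $k$ is no larger, so $\theta\le\theta_*$. By Lemma A.4(a), every output has error $\lesssim\theta+\Delta$.

Bernstein's inequality bounds the angular derivative of a trigonometric polynomial of degree $n$ by $n$ times its maximum norm. Hence
$$\|P_j^\circ(\zeta_r)-P_j^\circ(\zeta_{r-1})\|_F\le2\pi/\sqrt n.$$
Since $\operatorname{tr}(P_i(\zeta)P_j(\zeta))=\delta_{ij}$ and $\|P_i(\zeta)\|_F\le\gamma$, condition (2) gives
$$\big|\operatorname{tr}\big(P_i(\zeta_{r-1})P_j(\zeta_r)\big)-\delta_{ij}\big|\le2\pi\gamma/\sqrt n+2\tau\gamma^2\le1/4.$$
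The estimation errors are negligible, so step 4 carries one labelling through the whole grid. Since $n^2>2n$, the formula in step 5 reproduces every filter in $\mathcal F_n$ exactly from its values on the grid. Its inputs are within $\lesssim\theta+\Delta+\tau$ of the values of $P_i^\circ$, which proves (6).

Now let $n=0$. The $P_i$ span a $d$-dimensional space $\mathcal A$, on which $\|\mathcal R(M)\|\lesssim\Delta\|M\|$. Hence $\theta_d\lesssim\Delta$. By Lemma A.3(b), the orthonormal matrices $M_1,\dots,M_d$ are within $\lesssim\Delta$ of $\mathcal A$. The dimensions agree, so each $P_i$ is within $\lesssim\Delta$ of their span.

The Cauchy–Schwarz argument above now gives a separation of at least $1/(2\gamma\sqrt d)$ for each pair of indices. Since $\xi$ is negligible, step 2 succeeds with $1/g\lesssim1$, and Lemma A.4(a) applies. ∎

### A.3 Proof of Theorem 2.1

For $n=0$, the bound on the projectors is Lemma A.5. Let $n\ge1$. The radius $\varrho=\sqrt\theta+\sqrt\tau$ is negligible. For $Q_j\in\mathcal B_j$, define the *leakage*
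$$\eta=\max_{i\ne j}\|Q_ja_i\|.$$
We show that $\eta\lesssim\Delta+\xi$ after step 6.

*Case 1: some $P_j^\circ$ lies outside $\mathcal B_j$.* By (6), $\varrho\lesssim\theta+\tau+\Delta\le\varrho^2+\Delta$. Since $\varrho$ is negligible, this gives $\varrho\lesssim\Delta$. Every point of every $\mathcal B_j$ is then within $\lesssim\Delta$ of $P_j^\circ$. As $P_j^\circ a_i=0$ for $i\ne j$, we have $\eta\lesssim\Delta$ throughout.

*Case 2: $P_j^\circ\in\mathcal B_j$ for all $j$.* Now $\eta\lesssim\varrho$ throughout. Consider one round, with current leakage $\eta$. For $i\ne j$, (5) gives
$$K_0(e_a^\top P_j^\circ,u_2Q_i,u_3Q_i,u_4Q_i)=C_j(q\,e_a^\top a_j,\ u_2Q_ia_j,\ u_3Q_ia_j,\ u_4Q_ia_j).$$
Thus $\Phi_j(P_j^\circ)\lesssim\eta^3+\Delta$. No term in $\tau$ appears, because $P_j^\circ$ cancels the other sources exactly. Also $\Phi_j\lesssim1$ on $\mathcal B_j$, so the new iterate $Q_j'$ satisfies
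$$\Phi_j(Q_j')\lesssim\eta^3+\Delta+\xi.$$

By multilinearity, this bound extends to the test rows $u_m=z^{k_m}v_i\in\mathcal F_{4n}$, where $|k_m|\le3n$. In $K_0(e_a^\top Q_j',u_2Q_i,u_3Q_i,u_4Q_i)$, every source other than $i$ contributes $\lesssim\eta^3$. Therefore, with $f_i=v_iQ_ia_i\in\mathcal F_{2n}$,
$$|C_i(e_a^\top Q_j'a_i,\ z^{k_2}f_i,\ z^{k_3}f_i,\ z^{k_4}f_i)|\lesssim\eta^3+\Delta+\xi.$$
Since $v_iP_i^\circ a_i=q^2$, we have $\|f_i-1\|\lesssim\varrho+\tau$, which is negligible. Lemma A.2, applied to $e_a^\top Q_j'a_i\in\mathcal F_{2n}$, shows that the new leakage is $\eta'\lesssim\eta^3+\Delta+\xi$. As $\eta$ is negligible,
$$\eta'\le\eta/2+\Gamma^{C_2}(\Delta+\xi)$$
for an absolute constant $C_2$. After $\lceil\log_2(1/\xi)\rceil$ rounds, $\eta\lesssim\Delta+\xi$.

*The output.* Put $S=\sum_iQ_i$. Since $\sum_iP_i^\circ=qI$, the norm $\|S-I\|_\infty$ is negligible in both cases, and $\|S^{-1}\|_\infty\le2$. Using $\sum_iP_i=I$,
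$$Q_j-SP_j=\sum_{i\ne j}Q_jP_i-\sum_{i\ne j}Q_iP_j.$$
Every term is $\lesssim\eta$ on $\mathbb T$, so $\|\hat P_j-P_j\|_\infty\lesssim\Delta+\xi$.

For any $n$, we have $\|P_j(\zeta)\|_2\ge1$. A longest column of $\hat P_j(\zeta)$ therefore has norm at least $1/(2\sqrt d)$, and it lies within $\lesssim\Delta+\xi$ of the line spanned by $a_j(\zeta)$. The sine of the angle between the two lines is thus $\lesssim\Delta+\xi$, and the same bound follows for $d(\hat A,A)$.

*The cost.* A window of the data has $p=d(10n+1)$ coordinates. Its moments of order at most four are the entries of a Gram matrix formed from $T$ vectors of dimension $O(p^2)$. Blocked matrix multiplication with exponent below $5/2$ [Coppersmith and Winograd, 1990] computes this matrix in $O(p^3T+p^5)$ operations. The remaining steps use only $K$.

For a convex function on a Euclidean ball in dimension $m$, the ellipsoid method reaches accuracy $\xi$ times the maximum absolute value in $O(m^2\log(2/\xi))$ iterations [Bubeck, 2015]. This covers step 6. All other steps are linear algebra of polynomial size. ∎

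### A.4 Proofs of Proposition 2.2 and Corollary 2.3

A fourth cumulant is a fixed polynomial in the moments of order at most four. It is therefore Lipschitz in those moments, with a constant polynomial in their size.

*Proposition 2.2.* The noise moments are bounded by $\mathrm{Poly}(L)$. For the first and fourth moments this follows from the last two terms of $E\le1$. The vector $\bar y$ is a linear image of $\bar s$, with coefficients at most $\sigma_{\max}$ in absolute value. Its moments are thus $\lesssim1$, and its cumulants are within $\lesssim E$ of $K_0$.

The second term of $E$ shows that the joint moments of $(\bar y,\bar\varepsilon)$ are within $\mathrm{Poly}(\Gamma,L)E$ of those of the product of their marginals. Under that product, the cumulants of $\bar y+\bar\varepsilon$ add. Finally, the last two terms of $E$ bound the fourth cumulants of $\bar\varepsilon$ by $\mathrm{Poly}(L)E$. ∎

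*Corollary 2.3(a).* The population cumulant of the data is $K_0$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$, all the relevant empirical moments are within $\mathrm{Poly}(d,n)\sqrt{B/(\delta T)}$ of their means. If this number is at most $1$, the Lipschitz bound controls $\Delta$ and Theorem 2.1 applies. Otherwise, use $d(\hat A,A)\le\sigma_{\max}$. ∎

*Corollary 2.3(b).* A moment of order at most four involves at most four sources. By the Chinese remainder theorem, these sources are exactly independent over their joint period, which is at most $p^4$. Hence $D_4(\nu^{(\bar s)},\mu)\le p^4/T$ and $\Delta\lesssim p^4/T$.

It remains to bound $\kappa$. Fix a source $i$ and put $\alpha=1/p_i$. The signal
$$e(t)=s_i(t-1)-s_i(t)+\alpha$$
is the indicator of $p_i\mid t$. For a $0/1$ variable $e$ of mean $\alpha$, the moment–cumulant formula gives
$$\operatorname{cum}(Y,e,e,e)=(1-6\alpha+6\alpha^2)\operatorname{Cov}(Y,e).$$
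Here the first factor is at least $1/2$.

Let $Y=h*s_i$, where $h\in\mathcal F_{2n}$ and $|h_k|=\max_l|h_l|=1$. Then
$$|Y(k-1)-Y(k)|=\Big|h_k-\alpha\sum_lh_l\Big|\ge1/2.$$
For $t$ uniform over a period, $\operatorname{Cov}(Y(t),e(t-j))=\alpha(Y(j)-\mathbb EY)$. This has absolute value at least $\alpha/4$ for $j=k-1$ or $j=k$. The corresponding cumulant has absolute value at least $\alpha/8$. It is a signed sum of eight terms $C_i(h,z^{k_2},z^{k_3},z^{k_4})$ with lags at most $3n$, so $\kappa\ge1/(64p)$. ∎

### A.5 Proof of Theorem 2.4

Use the construction of Lemma A.1. It still gives $VA=qI$, now with $0\le q\le1$ on $\mathbb T$ and $q\ge1-\tau$ on $J^+$.

We need a new bound on $V$ when $\ell\ge1$. On $\mathbb T$ we have $0\preceq I-H^N\preceq I$, so its adjugate has norm at most $1$. A singular value $u\sigma_{\max}$ of $A(\zeta)$ gives a singular value
$$\frac{1-(1-u^2)^N}{u\,\sigma_{\max}}\le\frac{\min(Nu,1/u)}{\sigma_{\max}}\le\frac{\sqrt N}{\sigma_{\max}}$$
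of $V_0(\zeta)$, interpreted as $0$ when $u=0$. Thus $\|V\|\lesssim1$ and $\|P_i^\circ(\zeta)\|_F\le\sqrt n$ on all of $\mathbb T$. The identity $P_i^\circ=qP_i$ holds on $J^+$.

By (3), symmetry and multilinearity, removing a factor $q$ from one argument of $C_i$ costs $\lesssim\tau+\beta$ times the product of the norms of the arguments, taken without that factor. Lemma A.3(a) therefore holds with $\Delta+\tau+\beta$ on the right.

In the proof of Lemma A.3(b), remove the three factors $q$ in this way. Then use the new definition of $\kappa$ in place of Lemma A.2. This bounds the off-diagonal part, for $\zeta\in J$, by
$$\lesssim\|\mathcal R(M)\|+(\Delta+\tau+\beta)\|M\|.$$

Lemma A.4 and the splitting and matching arguments of Lemma A.5 use only these bounds. They apply on $J$ with $\Delta+\tau+\beta$ in place of $\Delta$.

Given $\zeta\in J$, join it to a fixed base point of $J$ by at most $n^2$ steps along $J$, each of angle at most $2\pi/n^2$. Run steps 3 and 4 along this chain. The outputs at $\zeta$ have error $\lesssim\Delta+\tau+\beta$ and carry the labels of the base point. ∎

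**Example.** Let the sources be independent and i.i.d. over time, with nonzero excess kurtoses $\kappa_i$ and finite eighth moments. Let the noise be independent, Gaussian and i.i.d. over time. Assume only that $A$ is invertible on the closed arc $J$.

Take $J^+$ to be a small conjugation-symmetric neighbourhood of $J$ and its conjugate. Convolve the indicator of a smaller such neighbourhood with the normalized kernel $\cos^{2m}(\omega/2)$, where $m=\lfloor n/2\rfloor$. For large $n$, this gives $\varphi\in\mathcal F_m$ with $0\le\varphi\le1$ on $\mathbb T$, $\varphi\ge1/2$ on $J$, and $\varphi\le\beta=e^{-\Omega(n)}$ outside $J^+$.

For the filtered data $\varphi*x$,
$$C_i(h,z^{k_2},z^{k_3},z^{k_4})=\kappa_i\sum_t(\varphi h)_t\,\varphi_{t-k_2}\varphi_{t-k_3}\varphi_{t-k_4}.$$
The absolute value is at most $|\kappa_i|\,\|\varphi h\|_\infty$, which gives (3). For $h\in\mathcal F_{2n}$, summing over $|k_j|\le3n$ with weights $\zeta^{k_2+k_3-k_4}$ gives $\kappa_i|\varphi(\zeta)|^4h(\zeta)$. Hence
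$$\kappa\ge\frac{\min_i|\kappa_i|}{16(6n+1)^3}.$$
Fix the model and the confidence level, and take $n=\lceil\ln^2T\rceil$. For large $T$, Theorem 2.4 gives error at most $\mathrm{Poly}(\log T)/\sqrt T$ on $J$.

## References

A. Auddy and M. Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156, 2023.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

J.-F. Cardoso. Multidimensional independent component analysis. In *ICASSP*, 1998.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9, 1990.

D. K. Harrison. A Grothendieck ring of higher degree forms. *Journal of Algebra*, 35, 1975.

R. Huang, A. György, and Cs. Szepesvári. Easy data for independent component analysis. Short communication. Cited as HGS.

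R. Huang, A. György, and Cs. Szepesvári. Deterministic independent component analysis. In *ICML*, pages 2521–2530, 2015.

A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 10, 1999.

P. K. Kothari and D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.

T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM Journal on Matrix Analysis and Applications*, 32, 2011.

D.-T. Pham, C. Servière, and H. Boumaraf. Blind separation of convolutive audio mixtures using nonstationarity. In *ICA*, 2003.

Q. Qu, X. Li, and Z. Zhu. A nonconvex approach for exact and efficient multichannel sparse blind deconvolution. In *NeurIPS*, 2019.

A. Schell. A robustness analysis of blind source separation. arXiv:2303.10104, 2023.

O. Shalvi and E. Weinstein. Super-exponential methods for blind deconvolution. *IEEE Transactions on Information Theory*, 39, 1993.

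C. Simon, P. Loubaton, and C. Jutten. Separation of a class of convolutive mixtures: A contrast function approach. *Signal Processing*, 81, 2001.

Z. Szabó, B. Póczos, and A. Lőrincz. Undercomplete blind subspace deconvolution. *Journal of Machine Learning Research*, 8, 2007.

J. K. Tugnait. Identification and deconvolution of multichannel linear non-Gaussian processes using higher order statistics and inverse filter criteria. *IEEE Transactions on Signal Processing*, 45, 1997.

J. Voss, M. Belkin, and L. Rademacher. A pseudo-Euclidean iteration for optimal recovery in noisy ICA. In *NIPS*, 2015.

D. Yellin and E. Weinstein. Criteria for multichannel signal separation. *IEEE Transactions on Signal Processing*, 42, 1994.
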